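# Purification and the Length of Monitoring Cycles in Repeated Contribution Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated contribution games with two actions and additively separable payoffs, in which agents see only noisy, conditionally independent private signals about their neighbours in a directed network. With known costs, sufficiently patient agents with accurate signals can cooperate on a directed ring of any size $N$. We prove that slightly private costs put a logarithmic cap on $N$. Fix the discount factor $\delta$, and let costs be i.i.d. and uniform on an interval of small length $\sigma$ around a fixed positive mean. If $N$ exceeds $\log(1/\sigma)/\log(1/\delta)$ by a term of order $\log\log(1/\sigma)$, then nobody ever contributes in any Nash equilibrium. This covers mixed strategies, unbounded memory and public randomization. The cap is sharp up to the second-order term. On shorter rings we construct belief-based equilibria with almost full contribution, assuming public randomization, accurate signals, and the same patience as with known costs. The impossibility result extends to all networks in which short directed walks are determined by their endpoints.

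---

Many equilibria of repeated games with private monitoring make each agent exactly indifferent about whether to punish. Barton (2026) shows that such behaviour conflicts with even slightly private preferences. His principle, Independence of Irrelevant Information (III), says that an agent ignores a signal unless it bears on her own payoffs or on how others will play. Under noisy, conditionally independent monitoring, this rules out non-trivial pure equilibria and non-trivial belief-free equilibria.

III does not rule out cooperation itself. When agents randomize, signals become informative about other agents' continuation strategies, and the principle no longer applies. Barton suggests that the lost equilibria can probably be approximated by such belief-based equilibria. He leaves open their analysis when preferences are private and monitoring is noisy.

This paper determines how far his negative results extend in the setting of his public goods example. The argument rests on a quantitative form of III, which can be stated informally as follows.

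> **Delayed relevance.** Suppose an agent's signals can affect her best choice only through payoffs that are at least $d$ periods away, and her costs are private on a scale $\sigma$. Then she reacts to those signals with probability at most of order $\delta^d/\sigma$.

**Example 1 (A ring of monitors).** Four hundred agents sit on a ring, with discount factor $0.9$. Each period, each agent may contribute to a public good. A contribution has a net cost of $1/4$ and gives $3/4$ to every other agent. Each agent sees only a signal of her predecessor's action, which is wrong with probability $0.01$.

If costs are known, there is an equilibrium in which agents contribute more than 99% of the time. After a bad signal an agent withholds with a probability chosen to keep everyone indifferent (Proposition 1).

Now let each cost be drawn privately from an interval of length $10^{-6}$ around $1/4$. Why should an agent respond to her signal? At first only her predecessor knows what the signal was about, and news of her response must travel around the whole ring to reach him. The resulting incentive is far smaller than the variation in her cost. By Theorem 1, nobody contributes in any period of any Nash equilibrium.

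We prove three things, for binary contributions, additively separable payoffs and i.i.d. private costs.

1. **A lower bound (Theorem 1).** Suppose monitoring is noisy, costs are bounded away from zero, and their density is at most $1/\sigma$. Then any cooperation on a ring requires $\sigma=O(N^3\delta^N)$. A similar bound holds on general networks.
2. **A matching construction (Theorem 2).** Suppose agents satisfy the patience condition (2) below and have public randomization. If costs vary by at most a small multiple of $\delta^N/N^2$, and signals err with probability at most a small multiple of $1/N^2$, then there is an equilibrium with almost full contribution.
3. **Two consequences.** On an infinite line, private preferences of any size eliminate cooperation at every discount factor (Corollary 1). So with infinitely many agents, a belief-free equilibrium need not have any approximating equilibria. On rings with uniform costs and accurate signals, attainable cooperation falls from almost full to exactly zero near $N=\log(1/\sigma)/\log(1/\delta)$ (Corollary 2).

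### Related Literature

The closest work is Barton (2026), who connects the criterion of Matsushima (1991) to the payoff shocks of Harsanyi (1973). His Corollaries 3 and 4 restrict pure, public and belief-free equilibria, and outcomes that occur with probability one. Theorem 1 assumes more about the game, and in return it covers every Nash equilibrium.

Purification also yields anti-folk theorems in Bhaskar (1998) and Bhaskar, Mailath and Morris (2013), where moves are sequential and memory is limited, and in Pei (2024), where records can be erased. Our agents are long-lived, move simultaneously and forget nothing. With perfect monitoring, unbounded memory can restore purifiability (Bhaskar, Mailath and Morris 2008). Cavounidis et al. (2025) obtain an anti-folk theorem under conditionally independent monitoring by requiring one strategy profile to work for all high discount factors. Large-population results such as Pai, Roth and Ullman (2014) rely on each agent's action being hard to detect. Here each action can be detected almost perfectly.

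Wolitzky (2013) and Nava and Piccione (2014) study cooperation under network monitoring. Short cycles or dense neighbourhoods help cooperation in Boyd and Richerson (1989), Lippert and Spagnolo (2011) and Ali and Miller (2013), where a punishment, or the news that triggers it, has to travel through the network. In our model the punishment is immediate. What has to travel is the evidence on whether the monitor did her job.

Our constructions use several known ideas:

- Proposition 1 is a version of Barton's Proportional Response equilibrium, in the tradition of Piccione (2002) and Ely and Välimäki (2002).
- Initial randomization that makes bad signals credible is due to Sekiguchi (1997) and Bhaskar and Obara (2002).
- Contagious punishment is due to Kandori (1992). Ellison (1994) tuned its severity with public restarts, and split a repeated game into interleaved copies.
- Testing a monitor against a secretly chosen action appears in Rahman (2012).

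To our knowledge, the lower bound and the randomly inverted relay that attains its rate are new.

## 1 Base Model

There is a finite or countable set of agents, linked by a directed network with no loops and finite in-degrees. An arc $j\to i$ means that $i$ **monitors** $j$. Each period $t=1,2,\dots$ proceeds as follows.

1. Everyone sees a public random variable $\lambda_t$.
2. Each agent $i$ privately sees her cost $c_{i,t}$, drawn from a distribution $F$ with finite mean $c$.
3. Each agent chooses $a_{i,t}\in\{0,1\}$, where $1$ is a contribution.
4. For each arc $j\to i$, agent $i$ privately sees a real signal drawn from $G_{ji}(\cdot\mid a_{j,t})$.

Each agent may also start with a payoff-irrelevant private variable, which she can use to randomize. These variables, the costs and the $\lambda_t$ are mutually independent. Given the current actions, signals are independent of each other and of the past. Agents observe nothing else; in particular they do not observe their benefits. A strategy is any measurable rule mapping observations to actions.

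Agent $i$ maximizes the expectation of
$$
\sum_{t\ge1}\delta^{t-1}\Big(\sum_{j\ne i}b_{ij}\,a_{j,t}-c_{i,t}\,a_{i,t}\Big),\tag{1}
$$
where $\delta\in(0,1)$ and $B:=\sup_i\sum_{j\neq i}|b_{ij}|<\infty$.

Preferences are **public** if $F$ is a point mass, and **$\sigma$-private** if $F$ has a density bounded by $1/\sigma$. Monitoring is **noisy** if $G_{ji}(\cdot\mid0)$ and $G_{ji}(\cdot\mid1)$ are mutually absolutely continuous for every arc. Under **$\varepsilon$-monitoring**, the signal equals the action except that it is flipped with probability $\varepsilon\in(0,1/2)$. We call a flip an **error**.

The solution concept is Nash equilibrium. With noisy monitoring, an agent leaves the equilibrium path only through her own deviations. Nash outcomes are therefore also perfect Bayesian outcomes, as in Sekiguchi (1997).

### 1.1 The Ring and the Line

The **ring** has agents $\mathbb Z_N$ with $N\geq 2$, arcs $i\to i+1$, and $b_{ij}=b>0$ for all $j\ne i$. The **line** has agents $\mathbb Z$, arcs $i\to i+1$, and $b_{i,i+1}=b>0$, with all other benefits zero. In both we take $c>0$.

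The ring is the binary version of Barton's Example 2. There the stage payoff is $\kappa_{i,t}\sum_j a_{j,t}-a_{i,t}$, with $\kappa_{i,t}$ i.i.d. and private. Since $\kappa_{i,t}$ is independent of the other agents' current actions, expected payoffs are given by (1) with $b=\mathbb E\kappa_{i,t}$ and $c_{i,t}=1-\kappa_{i,t}$.

On the ring and the line we may also allow contributions $a\in[0,1]$, provided the signal law is $aG(\cdot\mid1)+(1-a)G(\cdot\mid0)$. Replace each fractional contribution by a coin flip with that mean, whose result the agent afterwards ignores. This changes neither the law of the signals nor expected payoffs. So an equilibrium of either version yields an equilibrium of the other with the same expected contributions.

## 2 Cooperation by Indifference

Write $\varphi(z)=b\sum_{h=1}^{N-1}z^h$ on the ring and $\varphi(z)=bz$ on the line. Let $x>0$ solve $\varphi(x)=c$. Our patience condition is $x<\delta$, which on the ring reads
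$$
b\sum_{h=1}^{N-1}\delta^h>c.\tag{2}
$$
Put $\theta:=c/(b+c)$. On the ring, $x$ decreases to $\theta$ as $N$ grows. So if $\delta>\theta$, condition (2) holds exactly when $N$ is at least some $N_0=N_0(b,c,\delta)$.

With public preferences, a long ring is no obstacle to cooperation.

**Proposition 1.** *Consider the ring or the line with public preferences and $\varepsilon$-monitoring. Suppose $\alpha:=x/(\delta(1-2\varepsilon))\le1$. Then there is a belief-free equilibrium in which every agent contributes in every period with probability at least $1-\alpha\delta\varepsilon/(\delta-x)$.*

*Proof.* Each agent contributes in period 1 and after a signal of 1. After a signal of 0 she withholds with probability $\alpha$. If agent $j+1$ follows this rule, then
$$
\mathbb E a_{j+1,t+1}=1-\alpha(1-\varepsilon)+(x/\delta)\,\mathbb E a_{j,t}.
$$
Iterating, the coefficient of $\mathbb E a_{i,t}$ in agent $i$'s payoff is $\delta^{t-1}(\varphi(x)-c)=0$. The same calculation applies after any profile of histories, so every continuation strategy is optimal. The probability $m_t$ of withholding satisfies $m_1=0$ and $m_{t+1}=\alpha\varepsilon+(x/\delta)m_t$, which gives the bound. ∎

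### 2.1 Fragility

The relevant property of the network is a standard one in graph theory.

**Definition 1.** A network is **$k$-geodetic** if for all agents $m,\ell$ there is at most one directed walk from $m$ to $\ell$ of length at most $k$. When $m=\ell$, the walk of length zero counts.

The ring is $(N-1)$-geodetic. The line is $k$-geodetic for every $k$.

The myopic action of agent $i$ is $\mathbf 1\{c_{i,t}<0\}$. Her **sacrifice** is what she pays for departing from it:
$$
S_i:=\sum_{t\ge1}\delta^{t-1}|c_{i,t}|\;\mathbf 1\big\{a_{i,t}\ne\mathbf 1\{c_{i,t}<0\}\big\}.
$$

**Theorem 1.** *Suppose the network is $k$-geodetic, monitoring is noisy, and preferences are $\sigma$-private. Put*
$$
\Delta:=\frac{B\delta^{k+1}}{1-\delta},\qquad L:=\Delta\Big(1+\frac{2kB}{\sigma(1-\delta)}\Big).
$$

*(a) In every Nash equilibrium, $\mathbb E S_i\le L$ for every agent $i$.*

*(b) If $F$ is supported on $[\underline c,\infty)$ with $\underline c>L$, then in every Nash equilibrium, almost surely nobody ever contributes.*

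*Proof.* Generate each signal from the monitored action and an independent uniform variable. Let the **seed** $\xi_i$ consist of agent $i$'s initial private variable, her costs, and the uniform variables behind the signals she receives. The seeds and the public variables $\lambda$ are independent, and together with a strategy profile they determine play. We always compare strategy profiles using the same seeds and the same $\lambda$.

Fix an equilibrium.

**Step 1: Early benefits can be written without signals.** Fix agent $i$ and hold the other strategies fixed. We claim that there are a constant $C$ and bounded functions $v_1,\dots,v_k$ such that, for every strategy of $i$,
$$
\mathbb E\sum_{\tau=1}^{k+1}\delta^{\tau-1}\sum_{\ell\ne i}b_{i\ell}\,a_{\ell,\tau}
=C+\mathbb E\sum_{r=1}^{k}\delta^{r-1}v_r(a_{i,\le r},\lambda_{\le r}).\tag{3}
$$

Take $\ell\ne i$ and $\tau\le k+1$. Let $d_\ell\in\{1,2,\dots,\infty\}$ be the directed distance from $i$ to $\ell$, and put $r=\tau-d_\ell$. Let $D$ be the set of agents who have a walk to $\ell$ of length at most $\tau-1$ that avoids $i$.

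Information crosses at most one arc per period. By induction on $\tau$, we can therefore write
$$
a_{\ell,\tau}=f(a_{i,\le r},\,\xi_D,\,\lambda_{\le\tau}),
$$
where $f$ does not depend on $i$'s strategy. If $r\le0$, the first argument is absent and the term contributes to $C$.

Suppose $r\ge1$. Then $a_{i,\le r}$ is a function of $\lambda_{\le r}$ and $\xi_U$, where $U$ is the set of agents who have a walk to $i$ of length at most $r-1$. An agent in $U\cap D$ would have two walks to $\ell$ of length at most $\tau-1\le k$, one through $i$ and one avoiding $i$. Hence $U\cap D=\emptyset$.

It follows that $(\xi_D,\lambda_{>r})$ is independent of $(a_{i,\le r},\lambda_{\le r})$. Integrating it out gives
$$
\mathbb E a_{\ell,\tau}=\mathbb E\bar f_{\ell,\tau}(a_{i,\le r},\lambda_{\le r}),
$$
where $\bar f_{\ell,\tau}$ takes values in $[0,1]$ and does not depend on $i$'s strategy. Equation (3) holds with
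$$
v_r=\sum_{\ell\neq i:\;r+d_\ell\le k+1}\delta^{d_\ell}\,b_{i\ell}\,\bar f_{\ell,r+d_\ell}.
$$

**Step 2: Each agent almost ignores her signals.** Put $v_r=0$ for $r>k$. By (3), agent $i$'s payoff from any strategy is $C+J+\mathbb E R$, where
$$
J=\mathbb E\sum_{t\ge1}\delta^{t-1}(v_t-c_{i,t}a_{i,t})
$$
and $R$ is her discounted benefit from period $k+2$ onwards. The variable $R$ lies in a fixed interval of length $\Delta$.

We maximize $J$ by backward induction. For $t>k$ let $W_t=\mathbb E\max\{0,-c_{i,t}\}/(1-\delta)$. For $t\le k$ let
$$
W_t(a_{<t},\lambda_{<t})=\mathbb E\max_{a_t\in\{0,1\}}\big\{v_t(a_{\le t},\lambda_{\le t})+\delta W_{t+1}(a_{\le t},\lambda_{\le t})-c_{i,t}a_t\big\},
$$
where the expectation is over $(\lambda_t,c_{i,t})$. This equation also holds for $t>k$.

Let $\Gamma_t(a_{<t},\lambda_{\le t})$ be the increase in $v_t+\delta W_{t+1}$ when $a_t$ changes from 0 to 1. The **blind rule** is to contribute exactly when $c_{i,t}\le\Gamma_t$. For an arbitrary strategy, let $Y_t=|\Gamma_t-c_{i,t}|$ if the period-$t$ action violates the blind rule, and $Y_t=0$ otherwise. Since $(\lambda_t,c_{i,t})$ is independent of the past,
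$$
\mathbb E[v_t-c_{i,t}a_{i,t}+\delta W_{t+1}]=\mathbb E W_t-\mathbb E Y_t.
$$
Multiplying by $\delta^{t-1}$ and summing gives $J=W_1-\mathbb E\sum_t\delta^{t-1}Y_t$.

In equilibrium, for every $t$,
$$
\delta^{t-1}Y_t\le\Delta\quad\text{almost surely.}\tag{4}
$$
Indeed, agent $i$ knows in period $t$ whether her planned action violates (4). If this event $A$ had positive probability, she could switch to the blind rule from period $t$ onwards whenever $A$ occurs. This raises $J$ by more than $\Delta\,\mathbb P(A)$ and lowers $\mathbb E R$ by at most $\Delta\,\mathbb P(A)$, a contradiction.

Property (4) continues to hold if another agent deviates. It is a property of $i$'s observations up to period $t$. Under any profile, the conditional law of her next vector of signals is a mixture of finitely many mutually equivalent measures. So the null sets of her observations do not depend on the other agents' strategies.

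Let $a^*_{i,t}$ be the actions produced by following the blind rule from period 1. They depend only on $\lambda$ and on $i$'s costs. Define the event
$$
Z_{i,\tau}=\big\{\,|\Gamma_t(a^*_{i,<t},\lambda_{\le t})-c_{i,t}|\le\Delta\delta^{1-t}\ \text{ for some }t\le\tau\,\big\}.
$$
By (4) and induction on $t$, almost surely $a_{i,\le\tau}=a^*_{i,\le\tau}$ outside $Z_{i,\tau}$, whether or not another agent deviates. The density bound gives
$$
\mathbb P(Z_{i,\tau}\mid\lambda,\xi_{-i})\le\sum_{t\le\tau}\frac{2\Delta\delta^{1-t}}{\sigma}\le\frac{2\Delta\,\delta^{1-\tau}}{\sigma(1-\delta)}.\tag{5}
$$

**Step 3: Sacrifices are not rewarded.** Fix an agent $j$ and an event $A$ that she observes before her first action. Let her deviate by playing myopically forever on $A$. This saves her $\mathbb E[S_j\mathbf 1_A]$ in costs.

The deviation does not change her benefits in period 1. In a period $\tau\in\{2,\dots,k+1\}$, it can change agent $i$'s action only on $A\cap Z_{i,\tau}$. By (5), her discounted loss in each of these $k$ periods is at most $\mathbb P(A)\cdot 2B\Delta/(\sigma(1-\delta))$. Her loss in all later periods together is at most $\Delta\,\mathbb P(A)$. Equilibrium therefore requires
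$$
\mathbb E[S_j\mathbf 1_A]\le L\,\mathbb P(A).\tag{6}
$$
Taking $A$ to be the sure event proves (a).

**Step 4: Cooperation never starts.** Under the hypothesis of (b), take $A=\{a_{j,1}=1\}$. On this event $S_j\ge\underline c>L$, so (6) forces $\mathbb P(A)=0$. Thus nobody contributes in period 1.

Suppose that almost surely nobody contributes before period $t$. Then each agent's past private observations are a function of the part of her own seed dated before $t$. So the game from period $t$ is another instance of the model. That part of the seed serves as the initial private variable, and $\lambda_{\le t}$ serves as the first public variable.

The continuation strategies form a Nash equilibrium of this game, because a deviation starting in period $t$ is available in the original game. By the first paragraph of this step, nobody contributes in period $t$. Induction proves (b). ∎

### 2.2 Interpreting the Bound

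The bound does not depend on the accuracy of the signals. Noise is needed only to ensure that a deviation cannot take another agent off her equilibrium path.

Step 4 turns an estimate into exact uniqueness. On a large ring, one might expect cooperation to begin once information has had time to circulate. But information circulates only if someone contributes with positive probability, and nobody is willing to be first.

On the line we can let $k\to\infty$ in part (a), so that $L\to0$.

**Corollary 1.** *Consider the line with noisy monitoring, positive costs and $\sigma$-private preferences. For every $\delta<1$ and every $\sigma>0$, almost surely nobody contributes in any Nash equilibrium.*

So on the line, the equilibrium of Proposition 1 cannot be approximated by equilibria with such private preferences, belief-based or otherwise.

## 3 A Belief-Based Equilibrium on the Ring

On the ring, Theorem 1 leaves room for cooperation only when $\sigma$ is at most about $\delta^N$. We now show that this rate is attained. The public variables are uniform on $[0,1]$ in this section.

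**Theorem 2.** *Fix $b,c>0$ and $\delta\in(\theta,1)$. There is a constant $K=K(b,c,\delta)$ with the following property. Let $\eta\in(0,1)$ and $N\ge N_0$. Consider the ring with $\varepsilon$-monitoring, where $F$ is atomless, has mean $c$, and is supported on $[c-\sigma,c+\sigma]$. If*
$$
\varepsilon\le\frac{\eta^2}{KN^2}\qquad\text{and}\qquad\sigma\le\frac{\eta^2\,\delta^N}{KN^2},
$$
*then there is a Nash equilibrium in which every agent contributes in every period with probability at least $1-\eta$.*

We describe the strategies here. The Appendix sets the parameters and verifies the incentives.

### 3.1 The Strategies

Divide the pairs $(i,t)$ into $N$ **tracks** according to $i-t\bmod N$. Each track has one **mover** per period, and she is the monitor of the previous mover. Independent public draws cut each track into **episodes**. Play within an episode depends only on what happens in that episode.

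Number the steps of an episode $n=0,1,2,\dots$. Write $a_n$ and $c_n$ for the action and cost of the mover at step $n$. For $n\ge1$, write $s_n$ for her signal about $a_{n-1}$. Whenever a public draw ends an episode, the current period becomes step 0 of the next one.

The parameters are probabilities $\rho,\gamma,p_1,p,q$, with $\rho$ and $\gamma$ small. Put $p_n=p$ for $n\ge2$.

**Opening ($n=0$).** The **opener** contributes exactly when $c_0\le c^*$, where $F(c^*)=1-\rho$.

**First lap ($1\le n\le N-1$).** Two public draws precede the move. First, if the episode is not yet **audited**, it becomes audited with probability $\gamma$, and then stays so. Second, a **gate** $e_n$ is drawn with the following probabilities.

| | $e_n=1$: play $a_n=s_n$ | $e_n=-1$: play $a_n=1-s_n$ | $e_n=0$: the episode ends |
|---|---|---|---|
| not audited | $p_n$ | $0$ | $1-p_n$ |
| audited | $(1+p_n)/2$ | $(1-p_n)/2$ | $0$ |

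In both rows the gate has mean $p_n$.

**Standings.** If the first lap is completed, put $\pi_n=e_{n+1}\cdots e_{N-1}$ for $0\le n\le N-2$, and $\pi_n=1$ for $n\ge N-1$. The **standing** of the mover after step $n$ is
$$
g_n=\begin{cases}a_n&\text{if }\pi_n=1,\\ 1-a_n&\text{if }\pi_n=-1.\end{cases}
$$
She is **good** if $g_n=1$ and **bad** otherwise. So a first-lap mover is good if her action, relayed without error, would lead the last mover of the lap to contribute. Each agent knows her own standing by the time she next moves.

**Later laps ($n\ge N$).** A public draw continues the episode with probability $q$. If it continues, the mover plays $a_n=g_{n-N}\,s_n$. That is, she contributes exactly when she is good and her signal is 1.

When the mover at step $n$ follows these rules, standings evolve simply. In the first lap, $g_n=g_{n-1}$ unless $s_n$ is an error. In later laps, $g_n=g_{n-N}\,g_{n-1}$ unless $s_n$ is an error.

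The gates make a contribution pay for itself almost exactly, as in Proposition 1. The later laps then break the tie. A first-lap mover who relays her signal faithfully gets the same standing as those before her, and the second lap begins with contributions only if they and she are all good.

Audits are what deliver the rate $\delta^N$. Without them an episode would complete its first lap with probability about $p^N$. The tie-breaking reward would then be about $(\delta p)^N$, and $\delta p$ is close to $\theta$ on a long ring. An audit replaces restarts by inversions. This leaves the expected effect of a contribution on the first lap unchanged, but it guarantees that the lap is completed.

### 3.2 The Threshold

**Corollary 2.** *Fix $b,c>0$ and $\delta\in(\theta,1)$. Consider the ring with costs uniform on $[c-\sigma/2,\,c+\sigma/2]$, and put*
$$
n_\sigma=\frac{\log(1/\sigma)}{\log(1/\delta)}.
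$$
*The following hold for all sufficiently small $\sigma$.*

*(a) If $N\ge n_\sigma+4\log n_\sigma/\log(1/\delta)$, then under any noisy monitoring, almost surely nobody contributes in any Nash equilibrium.*

*(b) If $N_0\le N\le n_\sigma-3\log n_\sigma/\log(1/\delta)$, then under $\varepsilon$-monitoring with $\varepsilon\le n_\sigma^{-3}$, there is a Nash equilibrium in which every agent contributes in every period with probability at least $1-\sqrt{K/n_\sigma}$.*

*Proof.* (a) Apply Theorem 1 with $k=N-1$ and $B=(N-1)b$. For $\sigma\le1$ we have $L\le C'N^3\delta^N/\sigma$, where $C'$ depends only on $b$ and $\delta$. The function $N^3\delta^N$ is decreasing for large $N$. So in the stated range,
$$
N^3\delta^N\le(2n_\sigma)^3\,\sigma\, n_\sigma^{-4}=8\sigma/n_\sigma.
$$
Hence $L<c-\sigma/2$ for small $\sigma$.

(b) In the stated range, $\delta^N\ge\sigma n_\sigma^3$ and $N\le n_\sigma$. Both hypotheses of Theorem 2 therefore hold with $\eta^2=K/n_\sigma$. ∎

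## 4 An Informal Discussion of Scope

The results give a reason for short monitoring cycles that is absent when preferences are public. An agent may be watched accurately by someone who can punish her at once, and still face no credible threat. Someone must also be able to check that monitor's response within about $\log(1/\sigma)/\log(1/\delta)$ periods.

Theorem 1 does not cover other ways of supplying this check. Mutual monitoring and a public signal of total contributions both create short routes for information. Payoffs that are not separable can make a predecessor's future play matter directly for the monitor's best response. Costless messages add choices that the cost shocks do not perturb. We make no claim about these cases.

Two questions remain open on the ring. The bounds on $\sigma$ in Theorems 1 and 2 differ by a factor of order $N^5$, which is the source of the window in Corollary 2. Also, Theorem 2 needs an error rate that shrinks with $N$. At a fixed error rate Theorem 1 still applies, but we do not know whether its threshold is attained.

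## Appendix: Proof of Theorem 2

### A.1 Parameters

Let $\bar x$ be the value of $x$ at $N=N_0$, so that $\theta<x\le\bar x<\delta$. Put $\bar p=(1+\bar x/\delta)/2<1$ and
$$
\rho=\frac{(1-\bar p)^2\eta}{6},\qquad\gamma=\frac{\rho}{N},\qquad\mu=\nu\gamma,
$$
where $\nu>0$ is a small constant. Let $y>0$ solve $\varphi(y)=c+\mu$, and set
$$
p=\frac{x}{\delta(1-2\varepsilon)},\qquad q=\frac{y}{\delta}.
$$
The probability $p_1$ is chosen in A.6. We also use the abbreviations
$$
w=\frac{b+2c}{1-\delta},\qquad M=\frac{2\mu}{1-\delta},\qquad\chi=\frac{4wN\varepsilon}{\rho(1-\delta)}.
$$

The product $\gamma\mu$ is a constant multiple of $\eta^2/N^2$. So for any constant $\nu'>0$, a large enough $K$ gives $\varepsilon\le\nu'\gamma\mu$ and $\sigma\le\nu'\gamma\mu\delta^N$. We choose first $\nu$ and then $\nu'$ small, depending only on $b,c,\delta$, so that
$$
\theta\le p,q\le\bar p,\qquad x/y\ge2/3,\qquad 8N\varepsilon\le\rho,\tag{A1}
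$$
$$
\chi\le\tfrac14(1-\delta)^2\mu,\qquad\sigma<\tfrac14\theta\gamma(1-\delta)^2\mu\,\delta^N,\tag{A2}
$$
$$
M+2\chi+\sigma<\min\Big\{\frac{\rho c}{20N},\ \frac b4,\ (1-\bar p)c\Big\}.\tag{A3}
$$

To see that this is possible, note three facts. For (A1), $\varphi'\ge b$ gives $y-x\le\mu/b$. For (A2), $\chi\le4w\nu'\mu/(1-\delta)$. For (A3), condition (A2) bounds the left side by $3\nu\rho/(N(1-\delta))$.

These conditions imply $\sigma<\mu/4$ and $\mu<c$. Also, $\varphi'\le b/(1-\delta)^2$ on $[0,\delta]$, so
$$
b(y-x)\ge(1-\delta)^2\mu.\tag{A4}
$$

### A.2 Reduction to One Episode

Fix an agent and suppose the others follow the prescription. Her payoff is a sum over episodes. Within an episode she receives $-c_na_n$ at her own steps and $ba_n$ at the other steps. Any two such payoff streams, discounted to their first step, differ by at most $w$.

Take any strategy of hers and any episode. Condition on her initial private variable, on all exogenous draws belonging to other tracks, and on those belonging to earlier episodes of this track. The draws within the episode keep their distribution. Her actions within it become functions of her observations within it. Her conditional payoff from the episode is therefore at most what she could get if it were played alone. So it suffices to show that the prescription is optimal in a single episode.

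At one of her moves, let $Q(a)$ be the supremum of her expected payoff in the rest of the episode, given that she now plays $a$. This payoff includes the current step and is discounted to it. We show that the prescribed action maximizes $Q$ at every history reached when she follows the prescription. It is then optimal to follow the prescription for any finite number of moves and to optimize afterwards. By discounting, it is optimal to follow it throughout.

We use one coupling bound repeatedly. Fix a step and any behaviour of the agent. Removing all errors at later steps changes her expected payoff, discounted to that step, by at most
$$
\sum_{h\ge1}\varepsilon\delta^hw\le\chi/4.\tag{A5}
$$
This is because the first error occurs $h$ steps later with probability at most $\varepsilon$, and play agrees until then.

### A.3 Beliefs in Later Laps

At a step $n\ge N$, the other agents' current standings are $g_{n-N+1},\dots,g_{n-1}$. The first of these belongs to the mover's monitor.

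**Lemma 1.** *Let $n\ge N$, and suppose the mover has followed the prescription so far.*

*(i) If $g_{n-N}s_n=1$, she assigns probability at most $4N\varepsilon/\rho$ to some other agent being bad.*

*(ii) If $g_{n-N}s_n=0$, she assigns probability at least $\rho/(20N)$ to her monitor being bad.*

*Proof.* Condition on the public draws, which are independent of costs and errors. Then $\mathbb P(g_0=1)$ is $\rho$ or $1-\rho$, and so is at least $\rho$. We use induction over laps.

*Case 1: $g_{n-N}=0$.* Her monitor is bad unless there was an error at step $n-N+1$. So before she sees $s_n$, the odds that he is good are at most $\varepsilon/(1-\varepsilon)$. The signal $s_n$ multiplies these odds by at most $(1-\varepsilon)/\varepsilon$. He is therefore bad with probability at least $1/2$.

*Case 2: $g_{n-N}=1$ and $n<2N$.* Her information about the others is summarized by $(g_{n-N},s_n)$. Consider errors at steps $1,\dots,n$.

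- With probability at least $\rho/2$, we have $g_0=1$ and no error. Then everyone is good and $s_n=1$.
- With probability at least $\rho\varepsilon/2$, we have $g_0=1$ and the only error is at step $n-N+1$. Then $g_{n-N}=1$, her monitor is bad, and $s_n=0$.

Without errors, all standings equal $g_0$. So the event that $g_{n-N}s_n=1$ while someone else is bad has probability at most $2N\varepsilon$. The same holds for the event that $g_{n-N}=1$ and $s_n=0$. Bayes' rule gives the bound $4N\varepsilon/\rho$ in (i) and the bound $\rho/(4N)$ in (ii).

*Case 3: $g_{n-N}=1$ and $n\ge2N$.* She contributed at step $n-N$, so (i) applied there. Condition on her information at that step. Everyone was then good with probability at least $1-4N\varepsilon/\rho\ge1/2$. Consider errors at steps $n-N+1,\dots,n$.

- With probability at least $1/4$, everyone was good and there is no error. Then $s_n=1$.
- With probability at least $\varepsilon/4$, everyone was good and the only error is at step $n-N+1$. Then her monitor is bad and $s_n=0$.

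If there is no error and $s_n=1$, then every other agent has just contributed and is good. So the probability in (i) is at most $N\varepsilon/(1/4)=4N\varepsilon$.

The signal $s_n=0$ requires an error or an agent who was already bad. It therefore has probability at most $N\varepsilon+4N\varepsilon/\rho\le5N\varepsilon/\rho$. So the probability in (ii) is at least $(\varepsilon/4)/(5N\varepsilon/\rho)=\rho/(20N)$. ∎

### A.4 Incentives in Later Laps

Let $n\ge N$. First suppose that there are no further errors and that the mover knows all standings.

- If she withholds, her monitor becomes bad. A bad monitor never contributes again, and then neither does any other agent. So withholding is worth $0$, and contributing when her monitor is bad is worth $-c_n$.
- Until her next move, a contribution brings her benefits of at most $\varphi(\delta q)=c+\mu$. Equality holds if all others are good.

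Let $V$ be the supremum of her value over standings and costs in this error-free problem. Then $V\le\mu+\sigma+\delta V$, so $0\le V\le M$.

Now restore errors and uncertainty, using (A5) and Lemma 1.

Suppose she is prescribed to contribute. Then $Q(0)\le\chi$. By contributing once and never again, she gets
$$
Q(1)\ge(1-4N\varepsilon/\rho)(c+\mu)-c_n-\chi\ge\mu-\sigma-2\chi.
$$
By (A2), this exceeds $\chi$.

Suppose she is prescribed to withhold. Then $Q(0)\ge0$, because she can refrain from contributing forever. Let $\beta\ge\rho/(20N)$ be the probability that her monitor is bad. By (A3),
$$
Q(1)\le(1-\beta)M-\beta c_n+\chi\le M+\sigma+\chi-\beta c<0.
$$

### A.5 Incentives in the First Lap

Let $1\le n\le N-1$, and let $\hat a$ be the prescribed action. Write $H_n(z)=b\sum_{h=0}^{n-1}z^h$.

**Benefits during the first lap.** Each later gate has conditional mean $p$, and each signal scales the effect of an action by $1-2\varepsilon$. So contributing raises her discounted benefits in the rest of the lap by exactly
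$$
b\sum_{h=1}^{N-1-n}x^h=c-x^{N-n}H_n(x).\tag{A6}
$$

**Payoffs after the first lap.** Condition on her information and on a sequence of public draws that reaches step $N$. Let $T(a)$ be her optimal value from step $N$ onwards, discounted to step $N$, if she plays $a$ now. She does not move again before step $N+n$.

Suppose first that the episode contains no errors. Then $g_0,\dots,g_{n-1}$ all equal the standing that $\hat a$ would give her. There are three possibilities.

- If $a$ makes her bad, then her monitor is bad, and her value is $0$.
- If $a$ makes her good and $a=\hat a$, then everyone is good. Steps $N,\dots,N+n-1$ give her $H_n(y)$. By A.4, the remainder is worth between $0$ and $M$.
- If $a$ makes her good and $a\ne\hat a$, then the opener is bad. Those steps give her nothing, and the remainder is again worth between $0$ and $M$.

In each case she attains the lower bound by never contributing again.

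Next we account for errors. Each value of $s_n$ arises without error from one value of $a_0$, so it has probability at least $\rho/2$. Given her signal, an error at steps $1,\dots,n$ therefore has probability at most $2N\varepsilon/\rho$. An error at steps $n+1,\dots,N$ has probability at most $N\varepsilon$. Together with (A5), errors shift the bounds above by at most $3wN\varepsilon/\rho+\chi/4\le\chi$. Hence
$$
\begin{aligned}
T(a)&\in[-\chi,\chi]&&\text{if $a$ makes her bad},\\
T(a)-H_n(y)\mathbf 1\{a=\hat a\}&\in[-\chi,M+\chi]&&\text{if $a$ makes her good}.
\end{aligned}\tag{A7}
$$

**Combining the two.** Let $P^\pm$ be the probability, given the public draws so far, that the episode reaches step $N$ with $\pi_n=\pm1$. Contributing makes her good when $\pi_n=1$, and withholding makes her good when $\pi_n=-1$. By (A6) and (A7),
$$
\begin{aligned}
Q(1)-Q(0)={}&c-c_n-x^{N-n}H_n(x)\\
&+\delta^{N-n}\Big[P^+\big(H_n(y)\mathbf 1\{\hat a=1\}+r^+\big)-P^-\big(H_n(y)\mathbf 1\{\hat a=0\}+r^-\big)\Big]
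\end{aligned}
$$
for some $r^\pm\in[-2\chi,\,M+2\chi]$.

The gates have conditional mean $p$, so $P^+-P^-=p^{N-1-n}q$. It follows that
$$
x^{N-n}H_n(x)=\delta^{N-n}(P^+-P^-)\tilde H,\qquad\text{where}\quad\tilde H:=\frac xy\,(1-2\varepsilon)^{N-1-n}H_n(x).
$$
Substituting, $Q(1)-Q(0)$ equals
$$
\begin{cases}
c-c_n+\delta^{N-n}\big[P^+(H_n(y)-\tilde H+r^+)+P^-(\tilde H-r^-)\big]&\text{if }\hat a=1,\\[4pt]
c-c_n-\delta^{N-n}\big[P^+(\tilde H-r^+)+P^-(H_n(y)-\tilde H+r^-)\big]&\text{if }\hat a=0.
\end{cases}\tag{A8}
$$

We bound the coefficients of $P^\pm$ in the brackets. By (A1), $\tilde H\ge\frac23\cdot\frac34\,b=b/2$. So (A3) gives $\tilde H-r^\pm\ge b/4>\mu$. Also, by (A4),
$$
H_n(y)-\tilde H\ge H_n(y)(1-x/y)\ge b(y-x)\ge(1-\delta)^2\mu.
$$
With (A2), all four coefficients are therefore at least $\frac12(1-\delta)^2\mu$.

Finally, $P^+\ge\gamma\theta/2$. For $n=N-1$ this holds because $P^+=q$. For smaller $n$, the episode is audited by step $n+1$ with probability at least $\gamma$. It then completes the lap, has $\pi_n=1$ with probability $(1+p^{N-1-n})/2\ge1/2$, and continues to step $N$ with probability $q\ge\theta$.

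So in each line of (A8), $\delta^{N-n}$ times the bracket is at least $\frac14\theta\gamma(1-\delta)^2\mu\,\delta^N$. By (A2) this exceeds $\sigma\ge|c-c_n|$. The prescribed action is strictly optimal.

### A.6 The Opener

Nothing so far depends on the value of $p_1\in[0,1]$. For the opener, $Q(1)-Q(0)=\Lambda(p_1)-c_0$ for some function $\Lambda$. This function is affine, because $p_1$ enters only through the law of the first gate.

A contribution raises her first-lap benefits by $(p_1/p)\varphi(x)=cp_1/p$. The argument for (A7) applies with $n=0$ and $H_0=0$. Therefore
$$
|\Lambda(p_1)-cp_1/p|\le M+2\chi.
$$
By (A1) and (A3), $\Lambda(0)<c-\sigma$ and $\Lambda(1)\ge c/\bar p-M-2\chi>c+\sigma$. Since $c^*\in[c-\sigma,c+\sigma]$, we can choose $p_1\in(0,1)$ with $\Lambda(p_1)=c^*$. The opener's cutoff rule is then optimal, and the profile is a Nash equilibrium.

### A.7 The Rate of Contribution

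Fix a track and a period. The mover contributes unless one of the following occurs in the current episode.

1. The opener withheld.
2. The episode is not audited, and an error has occurred in it.
3. The episode is audited.

The first event has probability $\rho$.

For the other two, consider the probability that the current episode is at step $n$ and has a given property. This is at most the probability that a fresh episode reaches step $n$ with that property. For $n\ge1$, a fresh episode reaches step $n$ unaudited with probability at most $\bar p^{\,n-1}$. So the second event has probability at most
$$
\sum_{n\ge1}n\varepsilon\,\bar p^{\,n-1}=\frac{\varepsilon}{(1-\bar p)^2}.
$$

A fresh episode is ever audited with probability at most $\gamma\big(1+\sum_{n\ge1}\bar p^{\,n-1}\big)\le2\gamma/(1-\bar p)$. An audited episode has expected length $N+q/(1-q)\le2N/(1-\bar p)$. Summing over steps, the third event has probability at most $4N\gamma/(1-\bar p)^2=4\rho/(1-\bar p)^2$.

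Since $\varepsilon\le\rho$, the three probabilities add up to at most $6\rho/(1-\bar p)^2=\eta$. ∎
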